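# Minimax Regret for Reinforcement Learning with Linear Action Values or Linear Advantages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online reinforcement learning when the action-value function of every policy is linear in $d$ known features, with no other restriction on the stochastic transitions. This setting is known to be learnable, but the best published guarantee exceeds the lower bound by large polynomial factors. We close this gap. With horizon $H$, per-stage rewards in $[0,1]$ and $T\ge \mathrm{poly}(d,H)$ episodes, the minimax regret is $\tilde\Theta(d\sqrt{H^3T})$, the same as in linear Markov decision processes. We also treat the semiparametric model in which only differences between action values are linear and the baseline is arbitrary. Its minimax regret is $\tilde\Theta(dH^2\sqrt T)$, so leaving the baseline unmodeled costs a factor $\sqrt H$. Both upper bounds come from one elimination procedure, which tests variance-weighted moment equations on batches of random size. The procedure is not computationally efficient.

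## 1. Introduction

Reinforcement learning (RL) in a large state space requires function approximation, and the linear case is the natural place to ask how much data this takes. The answer depends on what is assumed to be linear. One can model the dynamics, the values of actions, or only the differences between those values, which are all that a decision depends on.

Sharp results are available for the first choice. In a linear Markov decision process (MDP), rewards and transitions are linear in the features (Jin et al. 2020). The minimax regret is then $\tilde\Theta(d\sqrt{H^3T})$ for large $T$ (Zhou et al. 2021, He et al. 2023, Agarwal et al. 2023).

Much less is known when only the action values $Q^\pi$ of all policies are linear (Du et al. 2020, Lattimore et al. 2020). Weisz et al. (2023) proved that this model is learnable without a simulator: their method finds an $\epsilon$-optimal policy in $\tilde O(d^7H^{11}/\epsilon^2)$ steps. Mhammedi (2025) gave an oracle-efficient algorithm with polynomial sample complexity. Ke et al. (2026) obtained regret $\tilde O(dH^3\sqrt T)$ efficiently when transitions are deterministic. To our knowledge, it has remained open whether this model is statistically harder than a linear MDP.

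The third choice is standard in the study of dynamic treatment regimes, where the differences are called blip functions (Murphy 2003, Robins 2004). For a single stage, an arbitrary baseline leaves the rate $\tilde O(d\sqrt T)$ unchanged (Krishnamurthy et al. 2018; see also Greenewald et al. 2017). We determine the minimax regret of both the second and the third model, up to logarithmic factors.

There are two obstacles. First, the Bellman backup of an incorrect linear hypothesis need not be linear, so a hypothesis can fit the past data and still fail on a policy whose features are well covered. Weisz et al. (2023) handle this with a consistency test. That test must hold uniformly over a class of policies, and the uniformity costs powers of $d$.

Second, the optimal dependence on $H$ requires weighting observations by their variance. In a linear MDP the conditional variance can be learned by regression, because the backup of a squared value function is linear. Here that regression is not available.

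### 1.1. Our Contributions

Our first contribution is the pair of minimax rates below, stated for per-stage rewards in $[0,1]$. The bounds do not depend on the numbers of states or actions, and depend only logarithmically on the norm of the coefficients.

| Linear object | Upper bound (Theorem 4) | Lower bound (Theorem 5) |
|---|---|---|
| Action values of all policies | $\tilde O(d\sqrt{H^3T}+\mathrm{poly}(d,H))$ | $\Omega(d\sqrt{H^3T})$ |
| Advantages of all policies | $\tilde O(dH^2\sqrt T+\mathrm{poly}(d,H))$ | $\Omega(dH^2\sqrt T)$ |

The first lower bound is due to Zhou et al. (2021). We include it because one construction proves both.

Our second contribution removes the cost of the consistency test from the leading term. The noise in that test is small if all candidate policies are nearly optimal under every roll-in distribution. It is enough to achieve this at accuracy $1/\mathrm{poly}(d,H)$, which takes a number of episodes that grows only polylogarithmically in $T$.

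Our third contribution obtains the optimal dependence on $H$ without learning conditional variances. We weight each stage's moment equation by its *average* variance under the current policy. We then draw the batch size at random, so that the probability of detecting an error at a stage is at least proportional to its squared standardized size, until it reaches a constant.

Several ingredients come from earlier work:

- Optimistic elimination by average Bellman errors is due to Jiang et al. (2017); see also Dong et al. (2020), Zanette et al. (2020) and Du et al. (2021).
- Lemma 1(b) and the linearity test adapt the admissibility lemma and the consistency check of Weisz et al. (2023).
- Stagewise variance-stabilizing weights for moment equations were used for inference by Syrgkanis and Zhan (2023), following Hadad et al. (2021). Summing stagewise variances is the total-variance argument of Azar et al. (2013).
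- Variance reduction through a coarse preliminary solution appears in Sidford et al. (2018) and Zhang et al. (2020). Geometrically distributed sample sizes are familiar from randomized multilevel Monte Carlo (Rhee and Glynn 2015).

## 2. Setup

This section defines the two models, the hypotheses that our algorithms test, and the objective.

### 2.1. Episodes and Linear Models

An episode $\tau$ starts from a state $s_1$ drawn from an unknown distribution. At stage $h\in\{1,\dots,H\}$ the learner chooses $a_h$ from a finite set, and $(r_h,s_{h+1})$ is drawn from an unknown kernel that depends on $(h,s_h,a_h)$. Rewards are nonnegative. **From now on, the remaining rewards from any stage, state and action sum to at most one.** Per-stage rewards in $[0,1]$ are covered by dividing by $H$, which explains the extra factor $H$ in the introduction. The return is $Y=\sum_h r_h$.

Policies are Markov and may be randomized. We write $Q_h^\pi$, $V_h^\pi$ and $J(\pi)=\mathbb E_\pi Y$ for their values, and set $J^*=\sup_\pi J(\pi)$. The learner knows features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one, and a bound $B\ge1$.

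**Assumption 1 (Linear advantages).** For every $\pi$ and $h$ there is $\theta_h^\pi$ with $\|\theta_h^\pi\|\le B$ such that, for all $s,a,a'$,
$$Q_h^\pi(s,a)-Q_h^\pi(s,a')=\langle\phi_h(s,a)-\phi_h(s,a'),\theta_h^\pi\rangle .$$

**Assumption 2 (Linear action values).** For every $\pi$ and $h$ there is $\theta_h^\pi$ with $\|\theta_h^\pi\|\le B$ such that $Q_h^\pi(s,a)=\langle\phi_h(s,a),\theta_h^\pi\rangle$ for all $s,a$.

Assumption 2 implies Assumption 1, which is in force throughout.

### 2.2. Hypotheses and Their Policies

Let $D=dH+1$. A hypothesis is a vector $\theta=(\theta_0,\theta_1,\dots,\theta_H)\in\mathbb R^D$, where the scalar $\theta_0$ is a claimed value. Let $\mathcal B_1$ be the set of hypotheses satisfying, for all $h,s,a,a'$,
$$|\theta_0|\le1,\qquad\|\theta_h\|\le B,\qquad|\langle\phi_h(s,a)-\phi_h(s,a'),\theta_h\rangle|\le1.$$
Let $\mathcal B_2\subseteq\mathcal B_1$ contain those for which $\theta_0$ and all $\langle\phi_h(s,a),\theta_h\rangle$ lie in $[0,1]$. We set $\mathcal B=\mathcal B_2$ when working under Assumption 2, and $\mathcal B=\mathcal B_1$ otherwise.

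For a function $F$ of a state and an action, $F(s,\pi)$ denotes its average over the action drawn by $\pi$. Each hypothesis has a smoothed greedy policy $\pi_\theta$, chosen so that
$$\phi_h(s,\pi_\theta)=\operatorname*{argmax}_{z\in\operatorname{conv}\{\phi_h(s,a)\}_a}\big\{\langle z,\theta_h\rangle-\lambda\|z\|^2\big\},$$
with $\lambda>0$ fixed below. This point is the projection of $\theta_h/(2\lambda)$ onto a convex set, so it is $1/(2\lambda)$-Lipschitz in $\theta_h$. The gap claimed by $\theta\in\mathcal B_1$ satisfies
$$\Delta_h^\theta(s,a):=\langle\phi_h(s,\pi_\theta)-\phi_h(s,a),\theta_h\rangle\in[-\lambda,1].\tag{1}$$

### 2.3. Research Question

**Goal.** The learner runs $T\ge2$ episodes in sequence and has no simulator. We seek the smallest worst-case value of
$$\mathrm{Reg}(T)=TJ^*-\mathbb E\sum_{t=1}^TY^{(t)},$$
where $Y^{(t)}$ is the return of episode $t$.

**Notation.** The policy $\pi\circ_h\pi'$ follows $\pi$ before stage $h$ and $\pi'$ from stage $h$ on. The letter $C$ denotes universal constants. For a sufficiently large universal $c_0$, set
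$$\iota=\lceil c_0\log(2dHBT)\rceil,\quad\gamma=\frac1{H^2D^2\iota},\quad\alpha=\frac\gamma{4H},\quad\lambda=\frac\alpha{4HT},\quad W=10H^2B.$$
A quantity is *moderate* if it is at most a fixed power of $2dHBT\iota$, with exponent independent of $c_0$. All norms, Lipschitz constants, weights and batch sizes below are moderate. By increasing $c_0$, the logarithm of a moderate quantity can be made an arbitrarily small multiple of $\iota$. The maxima in our algorithms are over compact sets, with ties broken measurably.

## 3. Identification and Elimination

We first list the moment equations that a correct hypothesis satisfies. We then show that hypotheses satisfying their empirical versions can be refuted only a few times.

### 3.1. Moment Equations

For a hypothesis $\zeta$, define the trajectory features
$$\Phi^\zeta(\tau)=\big(1,\ \phi_1(s_1,a_1)-\phi_1(s_1,\pi_\zeta),\ \dots,\ \phi_H(s_H,a_H)-\phi_H(s_H,\pi_\zeta)\big).$$
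Thus $\langle\Phi^\theta,\theta\rangle=\theta_0-\sum_h\Delta_h^\theta(s_h,a_h)$.

We will also use artificial rewards on the same dynamics. A bounded reward is *regular* if it satisfies Assumption 1 and every policy has $|J(\pi)|\le1$ and $|Q_h^\pi(s,a)-Q_h^\pi(s,a')|\le1$. The true reward is regular.

**Lemma 1 (Trajectory moments).** *Every regular reward, with return $Y$, has a target $\theta\in\mathcal B_1$, meaning that $\theta_0=J(\pi_\theta)$ and each $\theta_h$ is a coefficient of $\pi_\theta$ in Assumption 1. The following hold for every policy $\pi$ and all hypotheses $\zeta,\bar\zeta$.*

*(a) $\mathbb E_\pi[Y-\langle\Phi^\theta,\theta\rangle]=0$ and $J(\pi)\le\theta_0+H\lambda$.*

*(b) The reward $\rho/(2H)$ is regular, where*
$$\rho_h(s)=\langle\phi_h(s,\pi_{\bar\zeta})-\phi_h(s,\pi_\zeta),\theta_h\rangle=\Delta_h^\theta(s,\pi_\zeta)-\Delta_h^\theta(s,\pi_{\bar\zeta}).\tag{2}$$

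*(c) There is $w$, independent of $\pi$, with $\|w\|\le W/2$, such that $f=\langle\Phi^\zeta,\theta\rangle-\langle\Phi^{\bar\zeta},w\rangle$ satisfies*
$$\mathbb E_\pi f=0,\qquad|f|\le2H^2,\qquad\mathbb E_\pi f^2\le H^2\sup_{\pi'}\mathbb E_{\pi'}\sum_h|\rho_h(s_h)|.$$

Part (a) is the performance difference identity (Kakade and Langford 2002) in the blip form of Robins (2004). Part (c) is where linearity for *all* policies is needed.

Let $\theta^\star$ be the target of the true reward, and write $\Delta^\star=\Delta^{\theta^\star}$. Under Assumption 2 we take the action-value coefficients, so that $\theta^\star\in\mathcal B_2$. The equations then split across stages. With the conventions $\phi_0=1$, $r_0=0$ and $\phi_{H+1}=0$, define $g_h^\zeta(\tau)\in\mathbb R^D$, for $h=0,\dots,H$, by
$$\langle g_h^\zeta,\theta\rangle=\langle\phi_h(s_h,a_h),\theta_h\rangle-\langle\phi_{h+1}(s_{h+1},\pi_\zeta),\theta_{h+1}\rangle .$$

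**Lemma 2 (Stagewise moments).** *Under Assumption 2, $\mathbb E_\pi[r_h-\langle g_h^{\theta^\star},\theta^\star\rangle]=0$ for all $\pi$ and $h$. For all $\zeta,\bar\zeta$ there is $w$ with $\|w\|\le W$ such that*
$$f:=\langle g_h^\zeta,\theta^\star\rangle-\langle g_h^{\bar\zeta},w\rangle=\rho_{h+1}(s_{h+1})-\mathbb E[\rho_{h+1}(s_{h+1})\mid s_h,a_h],$$
*where $\rho$ is given by (2) with $\theta=\theta^\star$, and $\rho_{H+1}=0$.*

### 3.2. Weighted Moment Tests

A *moment model of rank $p$* consists of:

- a compact set $\mathcal H$ of vectors of norm at most $W$, with a reference element $\bar\zeta\in\mathcal H$;
- a scalar $y(\tau)$;
- vectors $g^\zeta(\tau)$, for $\zeta\in\mathcal H$, that lie in a fixed subspace of dimension at most $p$.

The residual of $\eta\in\mathcal H$ is $R^\eta=y-\langle g^\eta,\eta\rangle$. We put $N=p\iota$.

A *record* is a batch of episodes together with a weight $\omega>0$. We identify it with the functional $L[f]=\omega\sum_{\tau\in\text{batch}}f(\tau)$. A *ledger* is a list of records, initially empty. A hypothesis $\eta$ *passes* the ledger $(L_i)$ if it meets two tests.

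- **Fit.** $|L_i[R^\eta]|\le1$ for all $i$.
- **Linearity.** For every $\zeta\in\mathcal H$ there is $w$ with $\|w\|\le W$ such that $|L_i[\langle g^\zeta,\eta\rangle-\langle g^{\bar\zeta},w\rangle]|\le N^{-1/2}$ for all $i$.

A record $L$ *refutes* $\eta$ if $|L[R^\eta]|\ge5\sqrt N$.

**Theorem 1 (Ledgers are short).** *Suppose a record is appended only if it refutes a hypothesis that passes the current ledger. Then the ledger always has fewer than $N$ records.*

This statement is deterministic. A new record either adds a direction to the span of the reference features, or yields a new linear constraint on all later hypotheses. Each can happen only $\tilde O(p)$ times.

The tolerance of the linearity test is smaller than that of the fit test by a factor $\sqrt N$. The next section makes its noise correspondingly small.

## 4. Localization of the Hypothesis Set

We look for a set of hypotheses whose policies are nearly optimal wherever any policy can go. We use two moment models of rank $3D$, each with reference $0$ and $N=N_1:=3D\iota$.

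*Model I* has $\mathcal H=\mathcal B$, $y=Y$ and $g^\theta=\Phi^\theta$.

*Model II* has hypotheses $\eta=(\theta,\theta',\vartheta)\in\mathcal B\times\mathcal B\times\mathcal B_1$, with $y=0$ and $g^\eta=\big((\Phi^\theta-\Phi^{\theta'})/(2H),\,0,\,\Phi^\vartheta\big)$. Its residual is
$$R^\eta=\frac1{2H}\sum_h\Delta_h^\theta(s_h,\pi_{\theta'})-\langle\Phi^\vartheta,\vartheta\rangle.\tag{3}$$
In words, $\vartheta$ claims to solve the problem of reaching states where $\theta$ considers $\pi_{\theta'}$ suboptimal.

**Algorithm 1 (Localization).** Keep one ledger for each model. Every batch has size $n_1=108^2H^{10}D^7\iota^5$ and weight $1/(\varepsilon n_1)$, where $\varepsilon=\alpha/(36\sqrt{N_1})$. Repeat:

1. Let $\mathcal C$ be the set of hypotheses that pass ledger I.
2. Choose $\eta=(\theta,\theta',\vartheta)\in\mathcal C\times\mathcal C\times\mathcal B_1$ that passes ledger II and has $\vartheta_0>\alpha$. If there is none, return $\mathcal C$.
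3. Collect one batch from $\pi_\vartheta$. For each $h$, also collect one from $\pi_\vartheta\circ_h\pi_\theta$ and one from $\pi_\vartheta\circ_h\pi_{\theta'}$.
4. If some batch refutes $\eta$ in Model II, or refutes $\theta$ or $\theta'$ in Model I, append one such record to the corresponding ledger. Otherwise return $\mathcal C$.

**Theorem 2 (Localization).** *Algorithm 1 uses at most $T_1=18HD\iota n_1=O(d^8H^{19}\iota^6)$ episodes. If $T\ge T_1$, then with probability at least $1-1/T$ its output contains $\theta^\star$ and satisfies*
$$\sup_{\zeta\in\mathcal C}\ \sup_\pi\ \mathbb E_\pi\sum_{h=1}^H\big(\Delta_h^\star(s_h,\pi_\zeta)+2\lambda\big)\le\gamma.\tag{4}$$

By (1) we have $|\Delta_h^\star|\le\Delta_h^\star+2\lambda$, so (4) also controls absolute gaps.

## 5. Regret of Weighted Elimination

We now give the main algorithm and a general condition on its weights, and then construct weights for each model. Fix a compact set $\mathcal C\subseteq\mathcal B$ and any reference $\bar\zeta\in\mathcal C$. We use one of two families of $m$ moment models, all with $\mathcal H=\mathcal C$.

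- The *trajectory family* has $m=1$ and $p=D$, with $y=Y$ and $g^\zeta=\Phi^\zeta$.
- The *stagewise family*, available under Assumption 2, has $m=H+1$ and $p=2d$. Its model $h$ has $y=r_h$ and $g^\zeta=g_h^\zeta$.

Index the models by $b$. In either family $|R_b^\theta|\le3H$, and the definitions give
$$\sum_b\mathbb E_{\pi_\theta}R_b^\theta=J(\pi_\theta)-\theta_0.\tag{5}$$
Let $f_b^\zeta$ be the function that Lemma 1(c) or Lemma 2 provides for $\theta^\star$, $\zeta$ and $\bar\zeta$.

**Algorithm 2 (Weighted elimination).** The inputs are $\mathcal C$, a base size $n_0$, and a rule that computes scales $\hat\sigma_b>0$ from a batch. Keep one new ledger for each model. Repeat until the episodes run out:

1. Among the $\theta\in\mathcal C$ that pass all $m$ ledgers, choose one with the largest $\theta_0$. If there is none, act arbitrarily from then on.
2. Draw $j\in\{0,\dots,\lceil\log_2T\rceil\}$ with $\mathbb P(j\ge i)=2^{-i}$ on this range. Collect $n=2^jn_0$ episodes from $\pi_\theta$.
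3. For each $b$, form the record $L_b$ with weight $1/(\hat\sigma_b\sqrt{n\iota})$. Append it to ledger $b$ if it refutes $\theta$.

**Property 1 ($v$-stabilizing scales).** The scales always satisfy $n_0\hat\sigma_b^2\ge H^2$. For every $\theta\in\mathcal C$ there are numbers $\bar\sigma_b(\theta)$ with $\sum_b\bar\sigma_b(\theta)^2\le v$ and the following property. For each possible $n$, a batch of $n$ episodes from $\pi_\theta$ satisfies, with probability at least $1-T^{-2}$ and for all $b$:

(a) $\hat\sigma_b\le\bar\sigma_b(\theta)$;

(b) $|L_b[R_b^{\theta^\star}]|\le1$, and $|L_b[f_b^\zeta]|\le N^{-1/2}$ for all $\zeta\in\mathcal C$.

Part (b) keeps the target from being eliminated. Part (a) gives the tests their power.

**Theorem 3 (Regret under stabilizing scales).** *If $\theta^\star\in\mathcal C$ and Property 1 holds, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\le C\big(\iota^{5/2}p\sqrt{mvT}+\iota^2mp\,n_0\big).$$

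### 5.1. Weights for the Two Models

For the trajectory family we take $\hat\sigma=1$. For the stagewise family, let $Y_h=\sum_{l\ge h}r_l$ and compute from the batch
$$\hat E_h=\min_{\theta\in\mathcal B_2}\frac1n\sum_\tau\big(Y_h-\langle\phi_h(s_h,a_h),\theta_h\rangle\big)^2,\qquad\hat\sigma_h^2=(\hat E_h-\hat E_{h+1})_++\frac3{H+1},\tag{6}$$
with $\hat E_{H+1}=0$. The drop in regression error from one stage to the next estimates the average variance contributed by that stage. This uses only the linearity of the current policy's action values.

**Lemma 3 (The scales are stabilizing).** *Suppose $\mathcal C$ contains $\theta^\star$ and satisfies (4), and let $n_0=n_1$. Then Property 1 holds with $v=1$ for the trajectory family and with $v=6$ for the stagewise family.*

### 5.2. Main Result

**Theorem 4 (Upper bounds).** *Run Algorithm 1, and then run Algorithm 2 on its output with $n_0=n_1$ and the scales above. Under Assumption 1, the trajectory family gives*
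$$\mathrm{Reg}(T)\le C\big(\iota^{5/2}\,dH\sqrt T+\iota^7d^8H^{19}\big).$$
*Under Assumption 2, the stagewise family gives*
$$\mathrm{Reg}(T)\le C\big(\iota^{5/2}\,d\sqrt{HT}+\iota^7d^8H^{19}\big).$$

The first algorithm uses the rewards only through their sum. It therefore also applies when a single outcome is observed at the end of each episode.

We have not optimized the additive term. For small $T$ one can skip localization and accept a larger leading term.

**Corollary 1 (No localization).** *Under Assumption 2, Algorithm 2 with the stagewise family, $\mathcal C=\mathcal B_2$, $n_0=H^2$ and $\hat\sigma_h^2=2d^2\iota$ satisfies $\mathrm{Reg}(T)\le C(\iota^3d^2H\sqrt T+\iota^2dH^3)$.*

**Remark 1.** The policy of a uniformly chosen episode has expected suboptimality $\mathrm{Reg}(T)/T$. Take per-stage rewards in $[0,1]$, Assumption 2 and $\epsilon\le1$. Theorem 4 makes this expectation at most $\epsilon$ after $\tilde O(d^2H^3/\epsilon^2+\mathrm{poly}(d,H)/\epsilon)$ episodes, and Corollary 1 does so after $\tilde O(d^4H^4/\epsilon^2)$ episodes. Unlike Weisz et al. (2023), we assume exact realizability, and we use the whole feature map to define $\mathcal B$.

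## 6. Matching Lower Bounds

Both rates are attained by a controlled chain on one bit. If the bit is visible, action values are linear and each stage can be learned from its own transitions. If the bit is hidden in an unknown labeling of the states, advantages remain linear, but the learner sees only the combined noise of all stages. Hiding a latent state in this way is a standard device; see, for example, Sekhari et al. (2021).

**Theorem 5 (Lower bounds).** *Let $d\ge3$, $H\ge2$, $B\ge3$ and $T\ge d^2H^2$. There is a universal $c>0$ such that every learner has:*

*(a) $\mathrm{Reg}(T)\ge c\,d\sqrt{HT}$ on some MDP satisfying Assumption 2;*

*(b) $\mathrm{Reg}(T)\ge c\,dH\sqrt T$ on some MDP satisfying Assumption 1.*

*In both cases every reward is observed and lies in $[0,1/H]$.*

Theorems 4 and 5 determine the minimax regret of both models, up to logarithmic factors, once $T$ exceeds a polynomial in $d$ and $H$. They leave open the sharp rate for smaller $T$, and whether these rates can be reached in polynomial time.

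## Appendix A. Proofs of Main Lemmas

Conditioning on $(s_0,a_0)$ means taking an unconditional expectation. Lemmas 4 and 5 are stated in Appendix G.

### A.1. Proof of Lemma 1

The function $Q_h^\pi$ depends on $\pi$ only through the stages after $h$. We can therefore choose $\theta_H,\dots,\theta_1$ in that order, each as a coefficient for the continuation already defined, and then set $\theta_0=J(\pi_\theta)$. Regularity gives $\theta\in\mathcal B_1$.

**Part (a).** The performance difference identity reads
$$J(\pi)=J(\pi_\theta)+\mathbb E_\pi\sum_h\big(Q_h^{\pi_\theta}(s_h,a_h)-V_h^{\pi_\theta}(s_h)\big)=\mathbb E_\pi\langle\Phi^\theta,\theta\rangle.$$
By (1), the right side is at most $\theta_0+H\lambda$.

**Part (b).** We have $\rho_l(s)=Q_l^{\pi_\theta}(s,\pi_{\bar\zeta})-Q_l^{\pi_\theta}(s,\pi_\zeta)$. Fix $\pi$ and $h<l$. Let $\mu$ and $\mu'$ follow $\pi$ before stage $l$ and $\pi_\theta$ after stage $l$. At stage $l$, let them follow $\pi_{\bar\zeta}$ and $\pi_\zeta$ respectively. Rewards before stage $l$ cancel, so
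$$\mathbb E_\pi[\rho_l(s_l)\mid s_h=s,a_h=a]=Q_h^\mu(s,a)-Q_h^{\mu'}(s,a).\tag{7}$$
Differences of (7) across actions are linear, with a coefficient of norm at most $2B$. The current reward $\rho_h(s)$ does not depend on the action. Summing over $l>h$ and dividing by $2H$ proves Assumption 1 for $\rho/(2H)$. The other two requirements follow from $|\rho_l|\le1$.

**Part (c).** Let $U_h$ be the state-value function of $\pi_{\bar\zeta}$ for the reward $\rho$, with $U_{H+1}=0$. By part (b), this policy has a coefficient vector $w'\in2H\mathcal B_1$ with $w_0'=\mathbb EU_1(s_1)$. The stage-$h$ term of $\langle\Phi^{\bar\zeta},w'\rangle$ is the advantage
$$\rho_h(s_h)+\mathbb E[U_{h+1}(s_{h+1})\mid s_h,a_h]-U_h(s_h).$$
Put $w=\theta+w'$. Then $\|w\|\le(2H+1)\sqrt{H+1}\,B\le W/2$, and
$$f=\sum_h\rho_h(s_h)-\langle\Phi^{\bar\zeta},w'\rangle=\sum_{h=1}^H\big(U_h(s_h)-\mathbb E[U_h(s_h)\mid s_{h-1},a_{h-1}]\big).$$
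Under every $\pi$ this is a sum of martingale differences, and $|U_h|\le H$. Hence $\mathbb E_\pi f=0$, $|f|\le2H^2$ and
$$\mathbb E_\pi f^2\le H\sum_h\mathbb E_\pi|U_h(s_h)|\le H\sum_h\mathbb E_{\pi\circ_h\pi_{\bar\zeta}}\sum_l|\rho_l(s_l)|.\qquad\square$$

### A.2. Proof of Lemma 2

The first claim is the Bellman equation of $\pi_{\theta^\star}$. For the second, note that $\langle g_h^\zeta-g_h^{\bar\zeta},\theta^\star\rangle=\rho_{h+1}(s_{h+1})$. By (7) and Assumption 2,
$$\mathbb E[\rho_{h+1}(s_{h+1})\mid s_h,a_h]=\langle\phi_h(s_h,a_h),w'\rangle\quad\text{with}\quad\|w'\|\le2B.$$
This holds trivially for $h=0$ and $h=H$. Obtain $w$ by adding $w'$ to block $h$ of $\theta^\star$. $\square$

### A.3. Proof of Lemma 3

Fix $\theta\in\mathcal C$ and write $\pi=\pi_\theta$. In both families $\hat\sigma_b^2\ge1/H$. Since $n\ge n_1$, we always have
$$n\hat\sigma_b^2\ge n_1\hat\sigma_b^2\ge H^4D^3\iota^2\ge H^2.\tag{8}$$
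For $\zeta\in\mathcal C$, equations (2) and (4) give $\sup_{\pi'}\mathbb E_{\pi'}\sum_h|\rho_h(s_h)|\le2\gamma$. We first establish part (a) of Property 1, together with
$$\mathbb E_\pi(R_b^{\theta^\star})^2\le4\hat\sigma_b^2,\qquad\mathbb E_\pi(f_b^\zeta)^2\le2H^2\gamma\,\hat\sigma_b^2.\tag{9}$$

**Trajectory family.** Take $\bar\sigma=1$. Since $R^{\theta^\star}=Y-\theta_0^\star+\sum_h\Delta_h^\star(s_h,a_h)$,
$$\mathbb E_\pi(R^{\theta^\star})^2\le2+2H\,\mathbb E_\pi\sum_h|\Delta_h^\star(s_h,a_h)|\le2+2H\gamma\le4.$$
The second bound in (9) follows from Lemma 1(c).

**Stagewise family.** Put $E_h=\mathbb E_\pi(Y_h-Q_h^\pi(s_h,a_h))^2$, with $Q_0^\pi=J(\pi)$ and $E_{H+1}=0$. By Assumption 2, $E_h$ is the population minimum in (6). Lemma 4, applied to the squared losses, gives $|\hat E_h-E_h|\le1/m$, where $m=H+1$.

By orthogonality of martingale increments and Jensen's inequality,
$$\begin{aligned}e_h:=E_h-E_{h+1}&=\mathbb E_\pi\operatorname{Var}\big(r_h+Q_{h+1}^\pi(s_{h+1},a_{h+1})\mid s_h,a_h\big)\\&\ge\mathbb E_\pi\operatorname{Var}\big(r_h+V_{h+1}^\pi(s_{h+1})\mid s_h,a_h\big).\end{aligned}$$
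It follows that
$$e_h+1/m\le\hat\sigma_h^2\le\bar\sigma_h^2:=e_h+5/m,\qquad\sum_h\bar\sigma_h^2=E_0+5\le6.$$

Let $V^\star$ be the state-value function of $\pi_{\theta^\star}$. The performance difference identity, started at $s_{h+1}$, and (4) give $\mathbb E_\pi|V_{h+1}^\star-V_{h+1}^\pi|(s_{h+1})\le\gamma$. This difference is bounded by one, so
$$\mathbb E_\pi(R_h^{\theta^\star})^2=\mathbb E_\pi\operatorname{Var}\big(r_h+V_{h+1}^\star(s_{h+1})\mid s_h,a_h\big)\le2e_h+2\gamma\le2\hat\sigma_h^2.$$
Lemma 2 gives $\mathbb E_\pi(f_h^\zeta)^2\le\mathbb E_\pi|\rho_{h+1}|\le2\gamma$. This proves (9).

**Part (b) of Property 1.** Apply Lemma 4 to the single function $R_b^{\theta^\star}$. By (8) and (9),
$$|L_b[R_b^{\theta^\star}]|\le\frac1{100}\Big(2+3H\sqrt{\iota/(n\hat\sigma_b^2)}\Big)\le1.$$
The functions $f_b^\zeta$ are bounded by $2H^2$ and are Lipschitz in the $2D$ parameters $(\zeta,w)$. Lemma 4 gives, for all $\zeta\in\mathcal C$,
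$$|L_b[f_b^\zeta]|\le\frac1{100}\Big(2H\sqrt{D\gamma}+4H^2D\sqrt{\iota/(n\hat\sigma_b^2)}\Big)\le\frac6{100\sqrt{D\iota}}\le N^{-1/2},$$
because $N\le2D\iota$. We used Lemma 4 at most $3(H+1)\le6H$ times, so the failure probability is at most $T^{-2}$. $\square$

## Appendix B. Proof of Theorem 1

Suppose $N$ records $L_1,\dots,L_N$ are appended. Let $\eta_k$ pass $L_1,\dots,L_{k-1}$ and be refuted by $L_k$. Put
$$z_k=\big(L_k[y],L_k[g^{\bar\zeta}]\big),\qquad\Sigma_k=W^{-2}I+\sum_{i<k}z_iz_i^\top.$$
Call the index $k$ *new* if $z_k^\top\Sigma_k^{-1}z_k>1$, and *old* otherwise.

**New indices.** Each new index at least doubles $\det\Sigma_k$. The $z_k$ have moderate norms and lie in a subspace of dimension at most $p+1$. Hence there are at most $(p+1)\log_2G$ new indices, for some moderate $G$.

**Old indices.** Let $k$ be old, and set $c_i=z_i^\top\Sigma_k^{-1}z_k$ and $e=W^{-2}\Sigma_k^{-1}z_k$. Then
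$$z_k=\sum_{i<k}c_iz_i+e,\qquad\sum_{i<k}c_i^2+W^2\|e\|^2=z_k^\top\Sigma_k^{-1}z_k\le1.$$
In particular $\sum_i|c_i|\le\sqrt N$. The functional $M_k=L_k-\sum_{i<k}c_iL_i$ satisfies $(M_k[y],M_k[g^{\bar\zeta}])=e$. Therefore
$$|M_k[y]|\le1,\qquad|M_k[\langle g^{\bar\zeta},w\rangle]|\le1\quad\text{whenever }\|w\|\le W.$$

Define $u_k=M_k[g^{\eta_k}]$. Since $\eta_k$ fits the earlier records and is refuted by $L_k$,
$$|\langle u_k,\eta_k\rangle|\ge|M_k[R^{\eta_k}]|-1\ge5\sqrt N-\sqrt N-1\ge3\sqrt N.\tag{10}$$
For $l>k$, the hypothesis $\eta_l$ passes the linearity test on $L_1,\dots,L_k$. Taking $\zeta=\eta_k$ in that test gives
$$|\langle u_k,\eta_l\rangle|\le1+(1+\sqrt N)N^{-1/2}\le3.\tag{11}$$

Let $\Gamma_k=W^{-2}I+\sum_{j<k,\ j\text{ old}}u_ju_j^\top$. By (11), $\eta_k^\top\Gamma_k\eta_k\le1+9(k-1)\le9N$. With (10) and the Cauchy–Schwarz inequality, this gives $u_k^\top\Gamma_k^{-1}u_k\ge1$. Each old index therefore at least doubles $\det\Gamma_k$. The $u_k$ have moderate norms and lie in a subspace of dimension at most $p$. After enlarging $G$, there are at most $p\log_2G$ old indices.

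**Conclusion.** We have shown $p\iota=N\le(2p+1)\log_2G$. This is false for sufficiently large $c_0$. $\square$

## Appendix C. Proof of Theorem 2

Every iteration except the last appends a record. By Theorem 1 there are at most $2N_1$ iterations. They use at most $2N_1(2H+1)\le18HD\iota$ batches, which proves the bound on the number of episodes.

### C.1. Correct Hypotheses Pass

For $\theta'\in\mathcal B$, the reward $\Delta_h^\star(s,\pi_{\theta'})/(2H)$ is regular, by Lemma 1(b) with $\bar\zeta=\theta^\star$ and $\zeta=\theta'$. Let $\vartheta(\theta')$ be its target. Call $\theta^\star$ *correct* in Model I, and call every triple $(\theta^\star,\theta',\vartheta(\theta'))$ correct in Model II. By Lemma 1(a), the residual of a correct hypothesis has mean zero under every policy.

Next, for each correct $\eta$ and each $\zeta$, there is $w$ with $\|w\|\le W$ such that
$$\langle g^\zeta,\eta\rangle-\langle g^0,w\rangle\tag{12}$$
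is bounded by $4H^2$ and has mean zero under every policy. In Model I this is Lemma 1(c).

In Model II, write $\zeta=(\zeta^1,\zeta^2,\zeta^3)$ and note that $g^0=(0,0,\Phi^0)$. Apply Lemma 1(c), with reference $0$, to the pairs $(\theta^\star,\zeta^1)$, $(\theta^\star,\zeta^2)$ and $(\vartheta(\theta'),\zeta^3)$. This gives vectors $w^1,w^2,w^3$ and functions $f^1,f^2,f^3$. With $w=(0,0,(w^1-w^2)/(2H)+w^3)$, the function (12) equals $(f^1-f^2)/(2H)+f^3$, as required.

Now consider four classes of functions: all residuals in each model, and the functions (12) in each model. Each class is bounded by $4H^2$ and is Lipschitz in at most $9D$ parameters $(\zeta,\eta,w)$. Apply Lemma 4 to each batch, conditionally on the past. There are at most $T$ batches. So with probability at least $1-1/T$, every empirical mean in these classes is within
$$\frac{H^2}4\sqrt{D\iota/n_1}=\frac\varepsilon{\sqrt{N_1}}$$
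of its expectation. We work on this event. Since a record is an empirical mean divided by $\varepsilon$, all correct hypotheses pass their ledgers at all times.

### C.2. The Algorithm Does Not Stop in Step 4

Suppose no batch of some iteration refutes $\eta$, $\theta$ or $\theta'$. Under every policy run in that iteration, the mean of each of their residuals is then at most $6\sqrt{N_1}\varepsilon=\alpha/6$ in absolute value.

We have $\mathbb E_{\pi_\vartheta}\langle\Phi^\vartheta,\vartheta\rangle=\vartheta_0>\alpha$. By (3), some stage $h$ satisfies
$$\mathbb E_{\pi_\vartheta}\Delta_h^\theta(s_h,\pi_{\theta'})\ge5\alpha/3.$$
Let $\mu=\pi_\vartheta\circ_h\pi_\theta$ and $\mu'=\pi_\vartheta\circ_h\pi_{\theta'}$. In Model I,
$$R^\theta-R^{\theta'}=\theta_0'-\theta_0+\sum_l(\Delta_l^\theta-\Delta_l^{\theta'})(s_l,a_l).$$
The two policies agree before stage $h$, and the gap of a hypothesis has mean zero under its own policy. Hence, using (1),
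$$\begin{aligned}(\mathbb E_{\mu'}-\mathbb E_\mu)[R^\theta-R^{\theta'}]&=\mathbb E_{\mu'}\sum_{l\ge h}\Delta_l^\theta(s_l,a_l)+\mathbb E_\mu\sum_{l\ge h}\Delta_l^{\theta'}(s_l,a_l)\\&\ge5\alpha/3-2H\lambda>\alpha.\end{aligned}$$
The left side is at most $4\alpha/6$, a contradiction.

### C.3. The Guarantee at Termination

The algorithm therefore stops in Step 2, with $\theta^\star\in\mathcal C$. For any $\theta'\in\mathcal C$, the triple $(\theta^\star,\theta',\vartheta(\theta'))$ passes ledger II, so $\vartheta_0(\theta')\le\alpha$. Lemma 1(a), applied to the corresponding reward, gives for every $\pi$
$$\mathbb E_\pi\sum_h\big(\Delta_h^\star(s_h,\pi_{\theta'})+2\lambda\big)\le2H(\alpha+H\lambda)+2H\lambda\le3H\alpha\le\gamma.\qquad\square$$

## Appendix D. Proof of Theorem 3

If $T<n_0$ the claim is trivial. Otherwise, extend the run to exactly $K=\lceil T/n_0\rceil$ complete rounds. These contain the first $T$ episodes, and $K\le\min\{T,2T/n_0\}$. Let $\theta^k$ and $n^k$ be the hypothesis and batch size of round $k$. The size $n^k$ is independent of the past, and $\mathbb En^k\le n_0\iota$.

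Call a batch *good* if it satisfies parts (a) and (b) of Property 1. Let $\mathcal G_k$ be the event that all batches before round $k$ are good. On $\mathcal G_k$ the target passes every ledger, because the vector $w$ defining $f_b^\zeta$ is the same for all records. Thus
$$\theta_0^k\ge\theta_0^\star\ge J^*-1/T.$$
Some batch fails to be good with probability at most $1/T$, which contributes at most one to the regret.

### D.1. Suboptimality in Terms of Standardized Errors

On $\mathcal G_k$, write $\bar\sigma_{kb}=\bar\sigma_b(\theta^k)$ and define
$$\mu_{kb}=\mathbb E_{\pi_{\theta^k}}R_b^{\theta^k},\qquad t_{kb}=\frac{n_0\mu_{kb}^2}{100N\iota\,\bar\sigma_{kb}^2},\qquad X_k=\sum_b\min\{t_{kb},1\}.$$
Set $X_k=0$ outside $\mathcal G_k$. We claim that on $\mathcal G_k$,
$$J^*-J(\pi_{\theta^k})\le\frac1T+X_k+\sqrt{\frac{100N\iota vX_k}{n_0}}.\tag{13}$$
If some $t_{kb}>1$, then $X_k\ge1$ and the claim is trivial. Otherwise, (5) bounds the left side by $1/T+\sum_b|\mu_{kb}|$, and the claim follows from Cauchy–Schwarz and $\sum_b\bar\sigma_{kb}^2\le v$.

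### D.2. Standardized Errors Produce Records

Condition on a past in $\mathcal G_k$, and fix $b$. The drawn level satisfies $2^jt_{kb}\ge1$ with probability at least $\frac12(\min\{t_{kb},1\}-1/T)$. For such a level, the batch size $n$ satisfies
$$n|\mu_{kb}|\ge10\sqrt N\,\bar\sigma_{kb}\sqrt{n\iota}\ge6H.$$
The last step uses $n_0\bar\sigma_{kb}^2\ge H^2$, which follows from Property 1.

By Lemma 5, with probability at least $1/50$,
$$\Big|\sum_\tau R_b^{\theta^k}(\tau)\Big|\ge5\sqrt N\,\bar\sigma_{kb}\sqrt{n\iota}.$$
If the batch is also good, then $\hat\sigma_b\le\bar\sigma_{kb}$ and the record refutes $\theta^k$. Ledger $b$ therefore grows with conditional probability at least
$$\frac1{100}\big(\min\{t_{kb},1\}-1/T\big)-T^{-2}.$$
By Theorem 1, the ledgers receive fewer than $mN$ records in total. Summing over $k$ and $b$ gives
$$\mathbb E\sum_{k\le K}X_k\le100mN+m+100m\le201mN.\tag{14}$$

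### D.3. Summation

Multiply (13) by $n^k$, sum over rounds and take expectations. By (14) and Cauchy–Schwarz,
$$\mathrm{Reg}(T)\le1+n_0\iota\Big(\frac KT+201mN+\sqrt{\frac{100N\iota v}{n_0}\cdot201mNK}\Big).$$
Substituting $Kn_0\le2T$ and $N=p\iota$ completes the proof. $\square$

## Appendix E. Proofs of Theorem 4 and Corollary 1

### E.1. Proof of Theorem 4

If $T<T_1$, the regret is at most $T_1$. Otherwise, Algorithm 1 costs at most $T_1$, and the failure event of Theorem 2 costs at most one. Condition on a successful output and apply Lemma 3 and Theorem 3.

The triple $(p,m,v)$ is $(D,1,1)$ for the trajectory family and $(2d,H+1,6)$ for the stagewise family. This gives the two leading terms. In both cases $mp\le4dH$, so $T_1+\iota^2mp\,n_1\le C\iota^7d^8H^{19}$. $\square$

### E.2. Proof of Corollary 1

By the proof of Lemma 2, $f_h^\zeta$ is Lipschitz in the at most $2d$ parameters $(\zeta_{h+1},w')$. It is bounded by $2$ and has second moment at most $1$. Lemma 4 and the trivial bound give
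$$\Big|\sum_\tau f_h^\zeta(\tau)\Big|\le\min\Big\{2n,\ \frac{\sqrt{2nd\iota}+4d\iota}{100}\Big\}\le\sqrt{nd\iota}.$$
The same bound holds for $R_h^{\theta^\star}$. After weighting, both are at most $(2d\iota)^{-1/2}=N^{-1/2}$. Property 1 thus holds with $\bar\sigma_h=\hat\sigma_h$ and $v=2(H+1)d^2\iota$, and Theorem 3 applies. $\square$

## Appendix F. Proof of Theorem 5

### F.1. The Controlled Bit

Let $k=d-2$ and $H_0=\lfloor H/2\rfloor$, and let the action set be $\{-1,1\}^k$. Fix $\kappa>0$ with $k\kappa\le1/4$, and unknown vectors $\beta_1,\dots,\beta_{H_0}\in\{-\kappa,\kappa\}^k$. The bit $u_1\in\{0,1\}$ is uniform. For $h\le H_0$ the reward is zero, and
$$\mathbb P(u_{h+1}=1\mid u_h,a_h)=\Big(1-\frac1H\Big)u_h+\frac1H\Big(\frac12+\langle a_h,\beta_h\rangle\Big).\tag{15}$$
From stage $H_0+1$ on, the state does not change and each reward is $u_{H_0+1}/H$.

For any learner,
$$\mathbb Eu_{H_0+1}=\frac12+\sum_{h\le H_0}\omega_h\,\mathbb E\langle a_h,\beta_h\rangle,\qquad\omega_h=\frac1H\Big(1-\frac1H\Big)^{H_0-h}\in\Big[\frac1{2H},\frac1H\Big].$$
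The optimal action is $\operatorname{sign}(\beta_h)$. Let $M_{hj}$ count the episodes in which coordinate $j$ of $a_h$ has the wrong sign. Since $H-H_0\ge H/2$,
$$\mathrm{Reg}(T)\ge\frac\kappa{2H}\sum_{h\le H_0}\sum_{j\le k}\mathbb EM_{hj}.\tag{16}$$

We use Assouad's argument. Suppose that flipping any one coordinate of $\beta$ changes the law of the observations by at most $1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is then at most $1/2$. The two expectations of $M_{hj}$ for such a pair sum to at least $T/2$. Since $H_0\ge H/3$, the average of the right side of (16) over $\beta$ is at least
$$k\kappa T/24.\tag{17}$$
Below we use the bound $\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(x'))\le(x-x')^2/(x'(1-x'))$.

### F.2. Part (a): The Bit Is Visible

Let the state be $u$, and set $\phi_h(u,a)=(1,u,a/\sqrt k)/\sqrt3$. For $h\le H_0$,
$$Q_h^\pi(u,a)=V_{h+1}^\pi(0)+\big(V_{h+1}^\pi(1)-V_{h+1}^\pi(0)\big)\,\mathbb P(u_{h+1}=1\mid u,a).\tag{18}$$
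This is linear in $\phi_h$, with a coefficient of norm at most $3$. At later stages $Q_h^\pi(u,a)=u(H-h+1)/H$. So Assumption 2 holds.

The probabilities (15) lie in $[1/(4H),1-1/(4H)]$. A flip changes one of them per episode, by $2\kappa/H$. By the chain rule, the divergence is at most $32T\kappa^2/H$. Take $\kappa=\sqrt{H/T}/8$, which satisfies $k\kappa\le1/4$. Then (17) and $k\ge d/3$ prove part (a).

### F.3. Part (b): The Bit Is Hidden

Let $S=HT^2$. For each $h\le H_0+1$, fix a bijection $\chi_h:\{0,1\}\times\{1,\dots,S\}\to\{1,\dots,2S\}$. The state is $s_h=\chi_h(u_h,i_h)$, where $i_h$ is a fresh uniform index. The state determines the bit, so this is an MDP. Set $\phi_h(s,a)=(0,0,a/\sqrt k)$.

Equation (18) holds with $V_{h+1}^\pi(u)$ replaced by the average value over the states with bit $u$. By (15), the difference between two actions does not involve $u_h$. It is linear in $\phi_h$, with a coefficient of norm at most one. After stage $H_0$ all actions have the same value. So Assumption 1 holds for every choice of bijections.

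Now draw the bijections independently and uniformly. Let $\mathcal E$ be the event that, at each stage, the indices of the $T$ episodes are distinct. This event is independent of $\beta$, the bijections and all other random draws, and $\mathbb P(\mathcal E)\ge1/2$.

Given $\mathcal E$, each observed state is the value of a random bijection at a new argument. It is therefore uniform among the labels not yet seen at that stage, whatever the bit and the history. The states act only as internal randomization for the learner. The learner sees the bit $u_{H_0+1}$ through the rewards, after choosing $a_1,\dots,a_{H_0}$. Given the past and those actions, this bit is Bernoulli with mean
$$\frac12+\sum_{h\le H_0}\omega_h\langle a_h,\beta_h\rangle\in[1/4,3/4].$$

A flip changes this mean by at most $2\kappa/H$. Conditionally on $\mathcal E$, the divergence is at most $32T\kappa^2/H^2$. Take $\kappa=H/(8\sqrt T)$, which satisfies $k\kappa\le1/4$. The counts in (16) are nonnegative, so by (17) the regret averaged over $\beta$ and the bijections is at least $k\kappa T/48$. Some fixed MDP attains this average, which proves part (b). $\square$

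## Appendix G. Auxiliary Lemmas

**Lemma 4 (Uniform Bernstein bound).** *Let $\{f_z:z\in Z\}$, with $Z\subset\mathbb R^q$, be functions bounded by $M\ge1$. Suppose the radius of $Z$, the sup-norm Lipschitz constant of $z\mapsto f_z$, and $n$ are moderate. For $n$ independent episodes from a fixed policy, with probability at least $1-1/(6HT^2)$, every $z\in Z$ satisfies*
$$\Big|\sum_\tau\big(f_z(\tau)-\mathbb Ef_z\big)\Big|\le\frac{\sqrt{nq\iota\,\mathbb Ef_z^2}+Mq\iota}{100}.$$

**Proof.** Choose a sup-norm net of radius $1/n$ inside the class. It has at most $G^q$ elements, with $G$ moderate. Bernstein's inequality and a union bound give deviation at most $\sqrt{2n\ell\,\mathbb Ef^2}+2M\ell$ on the net, where $\ell=\log(12HT^2G^q)$. Passing from the net to the class changes the deviation by at most $2$, and changes $\sqrt{\mathbb Ef^2}$ by at most $1/n$. The claim follows because $\ell\le10^{-6}q\iota$ for sufficiently large $c_0$. $\square$

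**Lemma 5 (A large mean is seen with constant probability).** *Let $S$ be a sum of $n$ i.i.d. variables that are bounded by $3H$ and have mean $\mu$. If $n|\mu|\ge6H$, then $\mathbb P(|S|\ge n|\mu|/2)\ge1/50$.*

**Proof.** Put $x=(n\mu)^2$ and $y=\operatorname{Var}S$. The centered summands are bounded by $6H$, so
$$\mathbb E(S-n\mu)^4\le3y^2+(6H)^2y\le3y^2+xy.$$
Hence $\mathbb ES^4\le8(x^2+3y^2+xy)\le24(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(S^2\ge\mathbb ES^2/4)\ge3/128$. Since $\mathbb ES^2\ge x$, the claim follows. $\square$
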